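# The Optimal Redundancy of Election Codes Is $2b+n^{8/9+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Election codes protect SignSGD with majority vote against $b$ Byzantine workers by letting each of the $n$ workers vote on several data partitions. Sohn, Han, Choi and Moon constructed codes that always recover the majority opinion, at a redundancy of at least $n/4$ even when $b=1$. We show that the optimal redundancy is $2b+n^{8/9+o(1)}$ whenever $b\ge1$ and $b/n$ is bounded away from $1/2$. The main result is the lower bound, which holds for every data allocation matrix. Its proof uses two attacks: one defeats allocations that are far from low rank, and the other defeats those that are close to low rank.

## 1 Introduction

In SignSGD with majority vote [2, 3], every worker sends one bit per gradient coordinate and the master follows the majority. Communication is minimal, but one corrupted bit can reverse a close vote.

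Election coding [1] addresses this with redundant computation. Think of data partitions as voters and of workers as polling stations. A voter is counted at several stations, each station reports its winner, and the master takes the majority of the reports. The code is *perfectly $b$-Byzantine tolerant* if the popular winner is always elected, even after $b$ reports are falsified. Its cost is the redundancy $r$, the average number of partitions per worker.

Theorem 3 of [1] achieves perfect tolerance with
$$r=\frac{n+2b+1}{2}-\left(\left\lfloor\frac{n-2b-1}{2(b+1)}\right\rfloor+\frac12\right)\frac{n-2b-1}{n}\ \ge\ 2b+1+\frac{n-2b-1}{4}.$$
We ask for the smallest possible redundancy $r^\star(n,b)$.

**Main contributions:** For every fixed $c>0$, uniformly over $1\le b\le(1/2-c)n$, we prove
$$n^{8/9-o(1)}\ \le\ r^\star(n,b)-(2b+1)\ \le\ O(n^{8/9}).$$
The upper bound (Theorem 1) is a short probabilistic construction. The lower bound (Theorem 2) shows that the exponent $8/9$ cannot be improved, and occupies most of the paper.

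**Related works:** The model is that of [1], as is the idea of obtaining a margin from workers that hold all the data. For real-valued gradients, DRACO [4] has optimal redundancy $2b+1$, and interactive schemes with computation at the master need less [5]. Paz, Danjou and El Mhamdi [6] determine the robustness of majority vote without redundant allocation.

An election code is a depth-two majority circuit with a margin. Lower bounds on the largest fan-in of depth-two circuits for majority appear in [7, 8, 9], and Engels, Garg, Makino and Rao [8] brought discrepancy methods to that problem. These bounds do not constrain $r$, because the master already has fan-in $n$.

Our rounding procedure is a form of Klein's sequential rounding [10] and of the self-balancing walk [11]. Its covariance has the shape used in the Gram–Schmidt walk design [12]. Our reweighting of workers is a regularized version of Forster's normalization [13].

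**Notations:** We write $|v|$, $|v|_1$ and $|v|_\infty$ for the Euclidean, $\ell_1$ and maximum norms. Both $X\lesssim Y$ and $\tilde O(\cdot)$ hide factors $C(\log n)^C$, where $C$ may depend on the fixed parameters $c,\eta$. A quantity is *negligible* if it is smaller in absolute value than every fixed power of $1/n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.

## 2 The election coding framework

As in the deterministic codes of [1], $n$ is odd and worker $i\in[n]$ holds a set $P_i\subseteq[n]$ of odd size $k_i$. These sets are the *rows* of the allocation matrix. We put $p_i=k_i/n$, so that $r=\sum_ip_i$. A row is *full* if $k_i=n$.

Given gradient signs $m\in\{\pm1\}^n$, worker $i$ computes $c_i(m)=\operatorname{sign}\sum_{j\in P_i}m_j$. The master takes the majority of all $n$ received bits. Since $c_i(-m)=-c_i(m)$, perfect $b$-Byzantine tolerance is equivalent to
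$$\sum_ic_i(m)\ge2b+1\quad\text{whenever}\quad\sum_jm_j>0.\tag{1}$$

## 3 Grouped codes for perfect Byzantine tolerance

Let $n_0=n-2b-1$, and let $C_0$ be a large absolute constant.

**Algorithm 1.**

1. Let $D$ and $D'$ be the smallest odd integers that are at least $n^{4/9}n_0^{1/3}$ and $n^{2/3}$, respectively. Split $[n]$ into $D$ groups of odd sizes at most $3n/D$.
2. Make $2b+1+\lceil C_0n^{2/9}n_0^{2/3}\rceil$ rows full.
3. Independently, make every other row the union of a uniformly random set of $D'$ groups.

**Theorem 1 (Upper bound).** For all odd $n$ and $0<b<(n-1)/2$,
$$r^\star(n,b)\le2b+1+O\big(n^{2/9}(n-2b-1)^{2/3}\big).$$

An odd group never ties. Hence the light rows see noise in every close election, and their votes nearly cancel. The full rows then decide. All proofs are in the appendices.

## 4 A matching lower bound

**Theorem 2 (Lower bound).** Fix $c\in(0,1/2)$ and $\eta\in(0,10^{-3}]$. For all sufficiently large odd $n$ and all $1\le b\le(1/2-c)n$,
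$$r^\star(n,b)>2b+1+n^{8/9-5\eta}.$$

### 4.1 The light rows must nearly tie

Let $\mathcal R=\{i:k_i\le n/2\}$ and $F=\sum_{i\in\mathcal R}c_i$.

**Lemma 1.** Suppose a code satisfies (1) and has $r=2b+1+x$. Then $x\ge0$, and $F(m)\le7x$ whenever $\sum_jm_j<0$. At least $(n-1)/2-b-7x$ rows of $\mathcal R$ have $k_i\ge3$, and their sizes sum to at most $3xn$.

Put
$$\Lambda=n^\eta,\qquad\varepsilon=n^{-1/9}\Lambda^{-5}\ge n^{-1/8}.$$
*The remaining lemmas and propositions concern a hypothetical code with $x\le\varepsilon n$*, where $n,b$ are as in Theorem 2. From now on, rows are rows of $\mathcal R$. Define
$$u_i=\begin{cases}\mathbf 1_{P_i}/\sqrt{k_i},&k_i\le\sqrt n,\\(\mathbf 1_{P_i}-p_i\mathbf 1)/\sqrt{k_i},&k_i>\sqrt n.\end{cases}$$
Then $1/2\le|u_i|^2\le1$, $|u_i|_\infty\le k_i^{-1/2}$, $|u_i|_1\le2\sqrt{k_i}$ and $\langle u_i,u_l\rangle\ge-\sqrt{p_ip_l}$.

Call a random sign vector $m$ *smooth* if $\mathbb P(|\langle u_i,m\rangle|\le y)\lesssim y/\varepsilon$ for all $i$ and all $y\ge k_i^{-1/2}$. The condition is automatic for $k_i<\varepsilon^{-2}$. By Berry–Esseen, $m$ is smooth if, after some conditioning, its coordinates are independent and $\operatorname{Var}\langle u_i,m\rangle\gtrsim\varepsilon^2$ for the other rows.

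**Lemma 2.** There are measures $\kappa_i$ on $[1/n,\frac\pi2\sqrt{k_i}]$, with densities between $2/(\pi\omega)$ and $1/\omega$, such that the following holds. Let $m$ be smooth, with $|\sum_jm_j|\lesssim\sqrt n$ outside an event of probability $p_0$. Then
$$\Big|\sum_i\mathbb E\operatorname{sign}\langle u_i,m\rangle\Big|+\Big|\sum_i\int\mathbb E\sin(\omega\langle u_i,m\rangle)\,\kappa_i(d\omega)\Big|\lesssim(\varepsilon+p_0)n.$$

Next we select rows of similar size that are well spread over the partitions.

**Lemma 3.** There are a number $k$ with $n^{2/27}\le k\lesssim\varepsilon n\Lambda$, a set $I$ of $N=\lfloor n/\Lambda^2\rfloor$ rows with $k\le k_i<2k$, and sets $\tilde P_i\subseteq P_i$ for $i\in I$, such that $|P_i\setminus\tilde P_i|\le2\Lambda\sqrt k$ and every $j$ lies in $\tilde O(k)$ of the sets $\tilde P_i$.

Set $\tau=k^{-1/8}/\Lambda$ and $\tilde u_i=u_i-\mathbf 1_{P_i\setminus\tilde P_i}/\sqrt{k_i}$. Lemma 3 gives
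$$\tau\gtrsim\varepsilon\Lambda^{9/2},\qquad\tau\ge n^{-1/8},\qquad k^{1/8}\ge\Lambda^9,\qquad|u_i-\tilde u_i|\le\tau/\Lambda,\tag{2}$$
and $\sum_{i\in I}\tilde u_{ij}^2\lesssim1$ for every $j$. By Brouwer's theorem there is $\alpha\in[0,\Lambda^{-2}]^I$ with
$$A=\sum_{i\in I}\alpha_i\tilde u_i\tilde u_i^T,\qquad V(v)=v^T(\mathrm{Id}+A)^{-1}v,\qquad\alpha_i=\frac{\tau^2\Lambda^{-2}}{\tau^2+V(\tilde u_i)}.\tag{3}$$
We have $\operatorname{tr}A(\mathrm{Id}+A)^{-1}=\sum_i\alpha_iV(\tilde u_i)\le N\tau^2/\Lambda^2$ and $\|A\|\le n$. Consequently
$$\delta:=\max_jA_{jj}\lesssim\Lambda^{-2},\qquad\log\det(\mathrm{Id}+A)\lesssim N\tau^2/\Lambda^2.\tag{4}$$

### 4.2 Generating close elections

A *block* is a set $Q\subseteq[n]$ of one of two kinds. It is *steered*, with $\Sigma_Q=(\mathrm{Id}+A_{QQ})^{-1}$, or *plain*, with $\Sigma_Q=\mathrm{Id}$. Write $V_Q(v,v')=v_Q^T\Sigma_Qv'_Q$ and $V_Q(v)=V_Q(v,v)$. Vectors on $Q$ are extended by zeros.

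**Lemma 4 (Rounding).** For every block and every *target* $\mu\in[-\frac14,\frac14]^Q$ there is a law on $\{\pm1\}^Q$, with expectation $\mathbb E_\mu$, that has the properties below. It is symmetric when $\mu=0$, and on a plain block it is the product law with mean $\mu$.

(a) For fixed $v$, w.o.p. $|\langle v,m-\mu\rangle|\lesssim\sqrt{V_Q(v)}$. Also $\mathbb E_0\langle v,m\rangle^2\le(1+o(1))V_Q(v)$.

(b) If $|v|_\infty\le\pi/2$ and $V_Q(v)\ge1/2$, then $|\mathbb E_0e^{\mathrm i\langle v,m\rangle}|\le1-c_1$ for an absolute constant $c_1>0$.

(c) For each $1\le L\lesssim1$ there is a signed measure $\lambda$ on $[-1,1]$, of total variation $\tilde O(1)$ and depending only on $L$ and $n$, with the following property. Let $V_Q(v)\le L$. On the targets with $|\langle v,\mu\rangle|\le\sqrt{V_Q(v)}$, the *response*
$$\ell_Q(v;\mu)=\int\mathbb E_{t\mu}\sin\langle v,m\rangle\,\lambda(dt)$$
differs negligibly from a linear function of $\mu$ with polynomially bounded coefficients. If also $|v|_\infty\lesssim1/\Lambda$, then on these targets
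$$\ell_Q(v;\mu)=e^{-V_Q(v)/2}\langle v,\mu\rangle+\tilde O(1/\Lambda).$$

A random block has *rate* $\theta$ if it contains each index independently with probability $\theta$. Put $\bar V(v)=\theta v^T(\mathrm{Id}+\theta A)^{-1}v$ for steered blocks, and $\bar V(v)=\theta|v|^2$ for plain blocks. We use the same symbol for the associated bilinear form.

**Lemma 5 (Random blocks).** For steered blocks, $V_Q\le V$ and $\theta V\le\bar V\le V$. For either kind and fixed $v,v'$, w.o.p.
$$|V_Q(v)-\bar V(v)|\lesssim\bar V(v)/\Lambda+|v|_\infty\sqrt{\bar V(v)}+|v|_\infty^2,\tag{5}$$
$$|V_Q(v,v')-\bar V(v,v')|\lesssim\|v\|_*\|v'\|_*/\Lambda,\qquad\|v\|_*:=\sqrt{\bar V(v)}+\Lambda|v|_\infty.\tag{6}$$
Let $M=\lceil\log^2n\rceil$. Take between $M/2$ and $M$ disjoint blocks of the same kind and rate that satisfy (5) for $u_i$. Round them independently with target $0$, and let $\chi(\omega)$ be the real characteristic function of their contribution to $\langle u_i,m\rangle$. For $0\le\omega\le\frac\pi2\sqrt{k_i}$:

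(i) $\chi(\omega)$ is negligible unless $\omega^2\bar V(u_i)\lesssim1$;

(ii) if $\omega\lesssim\sqrt{k_i}/\Lambda$, the negative part of $\chi(\omega)$ is negligible;

(iii) $\chi(\omega)\ge1-\omega^2\sum_QV_Q(u_i)$.

### 4.3 Two attacks

The quantity $V(\tilde u_i)$ measures the noise that steering leaves in row $i$. If many rows remain noisy, they span many directions, and a suitable input pushes too many of them the same way.

**Proposition 1 (High rank).** At least $N/2$ rows $i\in I$ have $V(\tilde u_i)\le\tau^2$.

If many rows become quiet, small changes to many voters can imitate one voter of large weight. Rare heavy negative votes, balanced by a small positive drift, then make too many rows vote $+1$.

**Proposition 2 (Low rank).** Fewer than $N/2$ rows $i\in I$ have $V(\tilde u_i)\le\tau^2$.

The two propositions contradict each other. In both, much of the work is to show that the remaining rows cannot cancel the gain.

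**Remark.** Theorem 2 concerns the scheme of [1], in which every worker and the master use unweighted majority. A master allowed to ignore workers could consult only $2b+1$ full rows. The term $n^{8/9+o(1)}$ is therefore the price of counting every worker equally.

## 5 Conclusions

Perfect Byzantine tolerance under hierarchical majority voting costs $2b+n^{8/9+o(1)}$ partitions per worker on average. The result is asymptotic, and the codes attaining it are not explicit. We leave open the removal of the factor $n^{o(1)}$, and the sharpness of Theorem 1 when $n-2b$ is polynomially smaller than $n$.

## Appendix A. Preliminaries

Besides the inequalities of Azuma and Pinsker, we use the following standard facts.

- **Berry–Esseen.** Consider a sum of independent variables, each within $B$ of its mean, with total variance $\sigma^2$. Its distribution function is within $O(B/\sigma)$ of the corresponding normal one.
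- **Sampling without replacement [14].** Draw $D'$ of the numbers $s_1,\dots,s_D$, whose mean is $\bar s$. Put $\sigma^2=\frac{D'}D(1-\frac{D'}D)\sum_a(s_a-\bar s)^2$. The distribution function of the sample sum is within $O(\max_a|s_a-\bar s|/\sigma)$ of that of $\mathcal N(D'\bar s,\sigma^2)$.
- **VC bound [15].** For $T$ independent samples and a class of VC dimension $D$, the expected largest deviation of a count from its mean is $O(\sqrt{TD})$.
- **Bernstein's inequality [16].** A sum of independent centered Euclidean vectors of norm at most $B$ and total second moment $\sigma^2$ has norm $\lesssim\sigma+B$ w.o.p. The same holds for a linear combination of independent centered Poisson variables with coefficients bounded by $B$. A hypergeometric variable $H$ satisfies $|H-\mathbb EH|\lesssim1+\sqrt{\mathbb EH}$ w.o.p.
- **Hypercontractivity [17].** A polynomial of bounded degree in Gaussian variables is w.o.p. at most $\tilde O(1)$ times its $L^2$ norm in absolute value.
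- **Fourier coefficients of majority [17].** For majority on $t\ge3$ bits, the coefficient of a set depends only on its size and vanishes for even sizes. For size $3$ it is $-\Theta(t^{-3/2})$.
- **Poisson Poincaré inequality [18].** For independent Poisson variables $Z_l$ of mean $\nu$, we have $\operatorname{Var}f(Z)\le\nu\sum_l\mathbb E(f(Z+e_l)-f(Z))^2$.

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

Let $\epsilon_0=n^{2/9}n_0^{-1/3}$. If $\epsilon_0$ exceeds a small absolute constant, make all rows full; then $r=2b+1+n_0$ suffices. Otherwise Algorithm 1 is well defined, $D'=\Theta(\epsilon_0D)$ and $D'\le D/2$.

Fix $m$ with $\sum_jm_j=1$. Its group sums $s_a$ are odd, so $\sum_a(s_a-\bar s)^2\ge D-1/D$. Also $|s_a|\le3n/D$ and $D'\bar s\le1$. By the sampling bound, a random light row has
$$|\mathbb Ec_i(m)|=O\big(n/(D\sqrt{D'})\big)=O(\epsilon_0).$$

As $m$ varies, the events $\{c_i(m)=1\}$ are homogeneous halfspaces in the indicator vector of the chosen groups. Their VC dimension is at most $D$. There are at most $n_0$ light rows, so some realization satisfies
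$$\Big|\sum_{i\text{ light}}c_i(m)\Big|=O\big(\epsilon_0n_0+\sqrt{n_0D}\big)=O(\epsilon_0n_0)$$
for all $m$ with sum $1$. The implied constant does not depend on $C_0$.

For large $C_0$, the full rows therefore give (1) on these inputs. Monotonicity extends it to all inputs with positive sum. Each light row has size $O(\epsilon_0n)$, so $r\le2b+1+O(\epsilon_0n_0)$. ∎

### B.2 Proof of Theorem 2

A code violating the theorem has $x\le\varepsilon n$. Propositions 1 and 2 then both apply, which is impossible. ∎

## Appendix C. Proof of Lemmas and Propositions

### C.1 Proof of Lemma 1

Choose a uniform index $j$ and a uniform balanced assignment of the other coordinates. Setting $m_j=\pm1$ gives a uniform input of sum $\pm1$. Hence, for uniform $m$ of sum $1$, $\mathbb Ec_i(m)$ is the probability that $j$ is pivotal for row $i$. This equals $p_i$ times the probability that a random balanced vector of length $n-1$ is balanced on $k_i-1$ given coordinates.

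For $3\le k_i\le n-2$, put $a=(k_i-1)/2$ and $a'=(n-k_i)/2$. The last probability is a central hypergeometric term. Each of its two neighbours is $\frac a{a+1}\frac{a'}{a'+1}\ge\frac14$ times as large, so it is at most $2/3$. Averaging (1) gives
$$2b+1\le r-\frac13\sum_{3\le k_i\le n-2}p_i.$$
Thus $x\ge0$, these rows have total size at most $3xn$, and at most $6x$ of them lie outside $\mathcal R$.

There are at most $r$ full rows. On an input of negative sum, the other rows therefore have total vote at most $r-(2b+1)=x$. Hence $F\le7x$.

Finally, at most $(n-1)/2-b$ rows are singletons. Otherwise take $(n+1)/2-b$ of them, set their variables to $+1$, and set all others to $-1$. This input has negative sum and total vote at least $1-2b$, contrary to (1). Subtracting the singletons and the rows outside $\mathcal R$ from $n$ gives the stated count. ∎

### C.2 Proof of Lemma 2

Suppose $S=\sum_jm_j$ satisfies $|S|\lesssim\sqrt n$, and let $\sigma\in\{\pm1\}$. Obtain $m'$ of sum $\sigma$ by flipping a uniform set of $|S-\sigma|/2$ coordinates among those equal to $\operatorname{sign}(S-\sigma)$. Given $m$, the number $H_i$ of flips in $P_i$ is hypergeometric with mean $\tilde O(k_i/\sqrt n)$.

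Let $k_i\le\sqrt n$. Then $H_i\lesssim1$ w.o.p., so a change of vote requires both $H_i\ge1$ and $|\langle u_i,m\rangle|\lesssim k_i^{-1/2}$. By smoothness this has probability $\lesssim\sqrt{k_i/n}/\varepsilon\le n^{-1/4}/\varepsilon$.

Let $k_i>\sqrt n$. Computing the hypergeometric mean gives
$$\mathbb E\Big[\sum_{j\in P_i}m'_j\,\Big|\,m\Big]=\Big(1-\frac{|S-\sigma|}{n+S\operatorname{sign}(S-\sigma)}\Big)\sqrt{k_i}\langle u_i,m\rangle+\sigma p_i.$$
The deviation from this mean is $\lesssim\sqrt{k_i}\,n^{-1/4}$ w.o.p. So $c_i(m')\ne\operatorname{sign}\langle u_i,m\rangle$ again has probability $\lesssim n^{-1/4}/\varepsilon\le\varepsilon$.

Lemma 1 gives $F(m')\le7\varepsilon n$ for $\sigma=-1$ and $F(m')\ge-7\varepsilon n$ for $\sigma=1$. This bounds the first sum.

For odd integers $X$ we have $\operatorname{sign}X=\frac2\pi\int_0^{\pi/2}\frac{\sin yX}{\sin y}dy$. When $k_i\le\sqrt n$, substitute $y=\omega/\sqrt{k_i}$ to define the density of $\kappa_i$. When $k_i>\sqrt n$, use the density $2/(\pi\omega)$. The sine integral then approximates $\operatorname{sign}t$ within $O(\min\{1,1/(\sqrt{k_i}|t|)\})$. By smoothness, the expected error is $\lesssim k_i^{-1/2}/\varepsilon\le\varepsilon$. In both cases, omitting $\omega<1/n$ costs at most $|u_i|_1/n\le2/\sqrt n$. ∎

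### C.3 Proof of Lemma 3

Among the classes $I_0=\{i:k\le k_i<2k\}$ with $k=3\cdot2^a$, $a\ge0$, choose one maximizing $|I_0|k^\eta$. Lemma 1 supplies $\Omega(n)$ rows of size at least $3$. It follows that
$$|I_0|\gtrsim n/\Lambda,\qquad k\lesssim\varepsilon n\Lambda,\qquad\sum_{i\in\mathcal R}k_i^\eta\lesssim|I_0|k^\eta.$$

**Claim.** If $w\in[0,\sqrt k]^n$ has average at most $1/\Lambda$, then fewer than half of the rows in $I_0$ satisfy $\sum_{j\in P_i}w_j\ge k_i/3$.

Suppose otherwise, and take independent signs with means $w_j/(2\sqrt k)$. Every row has $\mathbb Ec_i\ge0$. The rows in question have $\mathbb Ec_i=\Omega(1)$. For large $k$ this follows from Berry–Esseen. For bounded $k$ it follows from monotonicity, since some coordinate has mean $\Omega(1)$.

Now lower every mean by $1/(\Lambda\sqrt k)$. The expected sum is at most $-n/(2\Lambda\sqrt k)\le-n^{5/9}$, so the sum is negative w.o.p. By Pinsker's inequality, $\mathbb EF$ decreases by at most a constant times
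$$\sum_i\min\Big\{1,\frac{\sqrt{k_i/k}}\Lambda\Big\}\le\sum_i\Big(\frac{k_i}{k\Lambda^2}\Big)^\eta=o(|I_0|).$$
Thus $\mathbb EF=\Omega(|I_0|)$, contradicting Lemma 1. This proves the claim.

**Lower bound on $k$.** We may assume $2k\le\sqrt n$. Take a maximal family of disjoint triples, each contained in some row of $I_0$. Its union contains all but at most two elements of each such row, hence at least a third of the row. By the claim there are at least $n/(3\Lambda)$ triples.

Draw $m$ with density $\prod_T(1-\vartheta\prod_{j\in T}m_j)$ relative to the uniform law. Here $T$ ranges over the triples and $\vartheta>0$ is a small constant. The coordinates are centered and pairwise independent, and different triples are independent. By Berry–Esseen, $m$ is smooth, and $|\mathbb E\operatorname{sign}\langle u_i,m\rangle|=O(n^{-1/4})$ when $k_i>\sqrt n$. Also $|\sum_jm_j|\lesssim\sqrt n$ w.o.p.

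A row with $k_i\le\sqrt n$ that contains $a$ of the triples has
$$\mathbb Ec_i=\sum_{j\text{ odd}}\binom aj(-\vartheta)^j\,\widehat{\mathrm{maj}}_{k_i}(3j).$$
Suppose $a\ge1$ and put $t=\lfloor k_i/3\rfloor$. Parseval gives $|\widehat{\mathrm{maj}}_{k_i}(3j)|\le\binom{k_i}{3j}^{-1/2}\le\binom tj^{-3/2}$. Since $\binom aj\le\frac at\binom tj$ and $\binom tj\ge t/j$, the $j$th term has size at most $\vartheta^j\sqrt j\,at^{-3/2}$. For small $\vartheta$ the first term dominates, and $\mathbb Ec_i=\Omega(ak_i^{-3/2})$.

Lemma 2 now gives $nk^{-3/2}/\Lambda\lesssim\varepsilon n$. Hence $k\ge n^{2/27}$.

**Selection of $I$.** Add rows one at a time. Let $d_j$ count the sets $\tilde P_i$ chosen so far that contain $j$, and put $w_j=\min\{\sqrt k,e^{d_j/k}\}$.

Suppose $\sum_jw_j\le2n$ and fewer than $|I_0|/2$ rows have been used. The claim, applied to $w/(2\Lambda)$, gives an unused row on which $w$ averages at most $\Lambda$. Add it, with $\tilde P_i=\{j\in P_i:w_j<\sqrt k\}$. This omits at most $2\Lambda\sqrt k$ elements and raises $\sum_jw_j$ by at most $4\Lambda$. So the process runs for $N$ steps. At the end $d_j\le k\log\sqrt k+1$. ∎

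### C.4 Proof of Lemma 4

Factor $\Sigma_Q=R\Delta R^T$, with $R$ unit lower triangular and $\Delta$ diagonal. Then $\Delta_j\le(\Sigma_Q)_{jj}\le1$ and
$$\frac1{\Delta_j}+\sum_{l>j}\frac{(R^{-1})_{lj}^2}{\Delta_l}=(\Sigma_Q^{-1})_{jj}\le1+\delta.$$
It follows that $\Sigma_Q\preceq RR^T\preceq(1+\delta)\Sigma_Q$, that $\sum_{l<j}R_{jl}^2\le\delta$, and that $\sum_{l>j}(R^{-1})_{lj}^2\le\delta$. For $a=R^Tv_Q$ we obtain
$$V_Q(v)\le|a|^2\le(1+\delta)V_Q(v),\qquad|a_j|\le|v_j|+\Big(\delta\sum_{l>j}a_l^2\Big)^{1/2}.\tag{7}$$

Generate the signs in order. Put $\beta_j=\mu_j+\sum_{l<j}R_{jl}z_l$, and let $\bar\beta_j$ be $\beta_j$ clipped to $[-\frac12,\frac12]$. Draw $m_j$ with conditional mean $\bar\beta_j$, and put $z_j=m_j-\bar\beta_j$.

The $z_j$ are martingale differences, bounded by $2$, with conditional variances in $[\frac34,1]$. By Azuma, clipping occurs with probability at most $2ne^{-\Omega(1/\delta)}$. Without clipping, $m=\mu+Rz$ and $\langle v,m\rangle=\langle v,\mu\rangle+\langle a,z\rangle$. Symmetry and the statement about plain blocks are immediate.

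**(a)** Apply Azuma, orthogonality of the $z_j$, and (7). The clipping event is harmless in the second moment because $V_Q(v)\ge|v_Q|^2/(1+n)$.

**(b)** Let $c_0$ be a small constant, and let $j$ be the last index with $\sum_{l\ge j}a_l^2\ge c_0$. Put $T=\sum_{l>j}a_l^2<c_0$. Given the first $j$ signs, the remainder $\sum_{l>j}a_lz_l$ has mean $0$, variance in $[3T/4,T]$ and third absolute moment $O(T^{3/2})$.

If $T\ge c_0/100$, its conditional characteristic function at $1$ has modulus at most $1-T/4$, which suffices.

Otherwise $0.99c_0\le a_j^2\le4$ by (7). Then
$$|\mathbb E[e^{\mathrm ia_jz_j}\mid z_{<j}]|\le1-\tfrac38\sin^2a_j\le1-0.07c_0.$$
Including the remainder changes this by at most $T/2\le0.005c_0$.

**(c)** We first show that moments are almost polynomials in $\mu$. Consider $\mathbb E_\mu\prod_{t=1}^d\langle a^{(t)},z\rangle$ with all $|a^{(t)}|\le1$. Let $E_d$ be the supremum, over such vectors, of its uniform distance on $[-\frac14,\frac14]^Q$ from the polynomials of degree at most $d$. Then $E_0=0$.

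Telescoping over $j$ shows that the moment equals
$$\sum_{T\subseteq[d],\,|T|\ge2}\ \sum_j\Big(\prod_{t\in T}a_j^{(t)}\Big)\,\mathbb E_\mu\Big[z_j^{|T|}\prod_{t\notin T}\sum_{l<j}a_l^{(t)}z_l\Big].$$
For each $T$ we have $\sum_j\prod_{t\in T}|a^{(t)}_j|\le1$. With $e=|T|$, the conditional expectation of $z_j^e$ is a polynomial in $\bar\beta_j$ of degree at most $e$, whose coefficients have absolute sum at most $2^e$. Replacing $\bar\beta_j$ by $\beta_j$ costs $n^{O(d)}e^{-\Omega(1/\delta)}$ in total.

Expand the powers of $\beta_j$. Each resulting term is a multiple of $\mu_j^f$ times a moment of order $d-e+f'$, where $f+f'\le e$. The $f'$ new linear forms have norm at most $\sqrt\delta$. Order $d$ recurs only when $f'=e$. Its total weight is at most $\sum_{e\ge2}\binom de(2\sqrt\delta)^e\le1/2$ when $d\lesssim1$. Therefore
$$E_d\le\tfrac12E_d+3^d\max_{d'<d}E_{d'}+n^{O(d)}e^{-\Omega(1/\delta)},$$
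and so $E_d\le n^{O(d^2)}e^{-\Omega(1/\delta)}$.

Take $d=\lceil L\log^2n\rceil$. Since $\langle a,z\rangle$ is subgaussian, replacing $\sin(\langle v,\mu\rangle+\langle a,z\rangle)$ by its Taylor polynomial of degree $d$ has negligible expected error. Thus $\mathbb E_\mu\sin\langle v,m\rangle$ is negligibly close to a polynomial of degree at most $d$ on the stated targets.

Bernstein's polynomial inequality states that $|p'(0)|\le d\max_{[-1,1]}|p|$ when $\deg p\le d$. By Hahn–Banach there is $\lambda$, of total variation at most $d$, with $\int p\,d\lambda=p'(0)$ for all such $p$. It extracts the linear part of our polynomial. That part is $\tilde O(1)$ on a set containing a ball of radius $1/(4(1+n))$, so its coefficients are polynomially bounded.

Finally, suppose $|v|_\infty\lesssim1/\Lambda$. Then $|a|_\infty\lesssim1/\Lambda$ by (7). We have
$$\mathbb E_\mu[e^{\mathrm ia_jz_j}\mid z_{<j}]=e^{-a_j^2(1-\mu_j^2)/2}+O\big(|a_j|^3+a_j^2|\beta_j-\mu_j|\big),$$
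and $\mathbb E|\beta_j-\mu_j|\le\sqrt\delta$. Telescoping gives
$$\mathbb E_{t\mu}\sin\langle v,m\rangle=\sin(t\langle v,\mu\rangle)\,e^{-\sum_ja_j^2(1-t^2\mu_j^2)/2}+\tilde O(1/\Lambda).$$
The main term is entire in $t$ and is at most $e^{O(L)}$ on $|t|\le2$. So on $[-1,1]$ it is negligibly close to its Taylor polynomial of degree $d$. Integrate against $\lambda$ and use (7). ∎

### C.5 Proof of Lemma 5

Write $A$ as the Gram matrix of vectors $a_j$ with $|a_j|^2\le\delta$. For plain blocks take $a_j=0$. The ridge regression identity gives
$$V_Q(v)=\min_y\Big\{|y|^2+\sum_{j\in Q}(v_j-\langle a_j,y\rangle)^2\Big\},$$
and $\bar V(v)$ is the same minimum with $\theta\sum_{j\in[n]}$ in place of $\sum_{j\in Q}$. This proves the deterministic comparisons.

Let $y^*$ attain $\bar V=\bar V(v)$, with residuals $r_j$. Then $y^*=\theta\sum_jr_ja_j$ and $|r_j|\le B:=|v|_\infty+\sqrt{\delta\bar V}$. Expanding about $y^*$ and completing the square gives
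$$0\le|y^*|^2+\sum_{j\in Q}r_j^2-V_Q(v)\le\Big|\sum_j(\mathbf 1_Q(j)-\theta)r_ja_j\Big|^2.$$
By Bernstein, w.o.p. the right side is $\lesssim\delta(\bar V+B^2)$, and $|\sum_j(\mathbf 1_Q(j)-\theta)r_j^2|\lesssim B\sqrt{\bar V}+B^2$. This proves (5). Applying (5) to $v/\|v\|_*\pm v'/\|v'\|_*$ proves (6).

Now put $v=\omega u_i$. If $\bar V(v)$ exceeds a suitable power of $\log n$, then (5) gives $V_Q(v)\ge1/2$ for every block. Lemma 4(b) yields $|\chi|\le(1-c_1)^{M/2}$, proving (i).

In (ii) we have $|v|_\infty\lesssim1/\Lambda$, so the same conclusion holds once $\bar V(v)\ge1$. If $\bar V(v)<1$, every block has $V_Q(v)\le1+o(1)$. Its characteristic function is then positive, by Lemma 4(a) and $\cos t\ge1-t^2/2$. The same two facts prove (iii). ∎

### C.6 Proof of Proposition 1

Suppose the proposition fails. Then there are $s\in[\tau,1]$ and $I_1\subseteq I$ with $|I_1|\gtrsim N$ such that $s^2\le V(\tilde u_l)\le4s^2$ for all $l\in I_1$. For these rows, (2) and (3) give $V(u_l)=\Theta(s^2)$ and $\alpha_l\ge\tau^2/(5\Lambda^2s^2)$.

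**Step 1: a bound on products of responses.** Randomly partition $[n]$ into $M$ plain blocks of rate $s^2/(2M)$ and $M$ steered blocks of rate $(1-s^2/2)/M$. Fix a partition for which (5) and (6) hold for all blocks and all row vectors. Denote the two forms $\bar V$ by $\bar V_{\rm pl}$ and $\bar V_{\rm st}$.

Let $q$ be an even constant with $\eta(q-1)\ge3$. Declare $q$ steered blocks and $q-1$ plain blocks *active*, and single out an active steered block $Q_0$. Call a target on $Q$ *valid* if
$$|\langle v,\mu\rangle|\le\tfrac14\sqrt{V_Q(v)}\quad\text{for all }v\in\{u_i\}_{i\in\mathcal R}\cup\{e_j\}_{j\in[n]}\cup\{\mathbf 1\}.$$

Take valid targets $\mu_Q$, numbers $t_Q\in[-1,1]$ and signs $\sigma_Q$ for the active blocks. Round each active block with target $t_Q\mu_Q$ and multiply it by $\sigma_Q$. Round the other blocks with target $0$. All roundings are independent.

The resulting vector has sum $\tilde O(\sqrt n)$ w.o.p. It is smooth, because by (5) the inactive plain blocks give variance $\gtrsim s^2$ to every row with $k_i\ge\varepsilon^{-2}$.

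Let $\chi_i$ be the characteristic function of the inactive contribution to row $i$. By Lemma 5(i), it is negligible unless
$$\omega\lesssim1/s\quad\text{and}\quad\omega^2\bar V_{\rm st}(u_i)\lesssim1.\tag{8}$$
In this range (5) gives $V_Q(\omega u_i)\le L$ for all blocks, for some $L\lesssim1$. Use this $L$ in Lemma 4(c).

Multiply the sine sum in Lemma 2 by $\prod_Q\sigma_Q$, average over the signs, and integrate each $t_Q$ against $\lambda$. The number of active blocks is odd, so we get
$$\Big|\sum_i\int\chi_i(\omega)\prod_{Q\text{ active}}\ell_Q(\omega u_i;\mu_Q)\,\kappa_i(d\omega)\Big|\lesssim\varepsilon n.\tag{9}$$
Redefine $\ell_Q=0$ for invalid targets. Then (9) holds for all targets, and always $|\ell_Q|\lesssim1$.

**Step 2: choice of targets.** For $i,l\in I_1$ define
$$W_{il}=\bar V_{\rm st}(u_i,u_l)/s^2,\qquad K_{il}=\langle u_i,u_l\rangle,\qquad d_l=\sum_{i\in I_1}W_{il}^q(K_{il})_+^{q-1}.$$
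The term $i=l$ gives $d_l\gtrsim1$. For $l\in I_1$, (2) gives $\|u_l/s\|_*\lesssim1$ for both kinds of block. For every row $i$, we also have
$$\langle u_i,u_l\rangle\ge-\sqrt{p_l}\ge-1/\Lambda.\tag{10}$$

Take independent $g_Q\sim\mathcal N(0,\Sigma_Q)$ on the active blocks. For $Q\ne Q_0$ use the target $\mu_Q=g_Q/\log n$, which is valid w.o.p. On $Q_0$ use
$$\mu_{Q_0}=\frac{\tau}{\Lambda^2\log n}\sum_{l\in I_1}\frac{\xi_l}{d_l}\,\frac{\Sigma_{Q_0}(\tilde u_l)_{Q_0}}s,\qquad\xi_l=\prod_{\substack{Q\text{ active}\\Q\ne Q_0}}\frac{\langle u_l,g_Q\rangle}s.$$

We check that this target is valid w.o.p. By (6), $\mathbb E\xi_i\xi_l$ is a product of $q-1$ factors $W_{il}+\tilde O(1/\Lambda)$ and $q-1$ factors $K_{il}/(2M)+\tilde O(1/\Lambda)$. If $|W_{il}|\le1/\Lambda$ or $K_{il}\le1/\Lambda$, the product is $\tilde O(n^{-3})$, using (10). Otherwise its size is $\lesssim\Lambda W_{il}^qK_{il}^{q-1}$. Hence $\sum_{i\in I_1}|\mathbb E\xi_i\xi_l|\lesssim\Lambda d_l$.

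Using $2|ab|\le a^2+b^2$, we obtain for every $v$
$$\mathbb E\langle v,\mu_{Q_0}\rangle^2\lesssim\frac{\tau^2}{\Lambda^3s^2}\sum_{l\in I_1}V_{Q_0}(v,\tilde u_l)^2\lesssim\frac1\Lambda\sum_{l\in I}\alpha_lV_{Q_0}(v,\tilde u_l)^2\le\frac{V_{Q_0}(v)}\Lambda.$$
The last step uses $\Sigma_QA_{QQ}\Sigma_Q\preceq\Sigma_Q$. Hypercontractivity now gives validity w.o.p.

**Step 3: the expected response.** Fix a row $i$ and a frequency in (8), and put $v=\omega u_i$. Define
$$C_Q(i,l)=\mathbb E\big[\ell_Q(v;g_Q/\log n)\,\langle u_l,g_Q\rangle/s\big],$$
with $\tilde u_l$ in place of $u_l$ when $Q=Q_0$. All these numbers are $\tilde O(1)$.

By Lemma 4(c), $\ell_{Q_0}$ may be replaced by a linear function at negligible expected cost. A linear function $f$ satisfies $f(\Sigma_Qu_Q)=\mathbb Ef(g_Q)\langle u,g_Q\rangle$. By independence, up to a negligible error,
$$\mathbb E\prod_Q\ell_Q(v;\mu_Q)=\frac\tau{\Lambda^2}\sum_{l\in I_1}\frac1{d_l}\prod_QC_Q(i,l).\tag{11}$$

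*Rows with $k_i\le\Lambda^2/s^2$.* These have $k_i\le\sqrt n$, so $u_i$ is supported on $P_i$. Outside the negligible invalid event, the response of a plain block depends only on the coordinates of $g_Q$ in $P_i$. Each plain factor is therefore
$$\lesssim\sqrt{k_i/k}/s\le\Lambda^3k^{-1/4}\le1/\Lambda$$
in absolute value. Thus $\prod_QC_Q=\tilde O(n^{-3})$.

*Rows with $k_i>\Lambda^2/s^2$.* Here $\omega\lesssim\sqrt{k_i}/\Lambda$. By Lemma 4(c), (6) and (2), each steered factor is $X+\tilde O(1/\Lambda)$ and each plain factor is $Y+\tilde O(1/\Lambda)$, where
$$X=\frac{e^{-\bar V_{\rm st}(v)/2}\,\bar V_{\rm st}(v,u_l)}{s\log n},\qquad Y=\frac{e^{-\bar V_{\rm pl}(v)/2}\,\bar V_{\rm pl}(v,u_l)}{s\log n}.$$
By (10), $Y\ge-\tilde O(1/\Lambda)$. Since $q$ is even,
$$\prod_QC_Q(i,l)\ge4^{-q}X^qY_+^{q-1}-\tilde O(n^{-3}).$$
Indeed, if both $|X|$ and $Y$ exceed twice the error bound, every factor is within a factor of two of its main term. Otherwise both products are $\tilde O(\Lambda^{1-q})$. By Lemma 5(ii), the negative part of $\chi_i$ is negligible for these rows.

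So all negative contributions to the expectation of the sum in (9) total $o(1)$.

Now take $i\in I_1$ and $\omega\in[\omega_0,2\omega_0]$, where $\omega_0=1/(s\log^Cn)$ for a large constant $C$. Lemma 5(iii) gives $\chi_i\ge1/2$, and $X^qY_+^{q-1}\gtrsim W_{il}^q(K_{il})_+^{q-1}$. Summing over $i\in I_1$ cancels $d_l$ in (11). The expected sum in (9) is therefore
$$\gtrsim\tau\Lambda^{-2}|I_1|\gtrsim\tau n\Lambda^{-4}\gtrsim\varepsilon n\Lambda^{1/2},$$
a contradiction. ∎

### C.7 Proof of Proposition 2

Suppose at least $N/2$ rows of $I$ have $V(\tilde u_i)\le\tau^2$.

**Step 1: an operator with small entries.** Start with $S=[n]$. While $\Pi=\mathrm{Id}-(\mathrm{Id}+A_{SS})^{-1}$ has a diagonal entry $\Pi_{jj}>\tau^2/\Lambda$, delete $j$ from $S$. A deletion multiplies $\det(\mathrm{Id}+A_{SS})$ by $1-\Pi_{jj}$. By (4), only $\tilde O(N/\Lambda)$ indices are deleted. Extend the final $\Pi$ by zeros. Then
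$$0\preceq\Pi\preceq\mathrm{Id},\qquad|\Pi_{jl}|\le\tau^2/\Lambda,\qquad\sum_l\Pi_{jl}^2\le\tau^2/\Lambda,\qquad|v_S-\Pi v|^2\le V(v).\tag{12}$$
The last bound follows from $\Sigma_S^2\preceq\Sigma_S$ and $V_S\le V$, regarding $S$ as a steered block.

Each deleted index lies in $\tilde O(k)$ sets $\tilde P_i$, so only $o(N)$ of these sets lose more than $k/4$ elements. Hence at least $N/3$ rows of $I$ are *good*, meaning that $V(u_i)\le4\tau^2$ and $|P_i\cap S|\ge k/2$.

**Step 2: the input.** Partition $[n]$ into $M$ steered blocks of rate $1/M$ that satisfy (5) for all rows. Round them independently with target $0$ to obtain $m^0$. Let $\chi_i(\omega)=\mathbb Ee^{\mathrm i\omega\langle u_i,m^0\rangle}$.

Put $h=\tau^{-2}$ and $\nu=\tau^6/\Lambda$. Independently of $m^0$, take independent Poisson variables $Z_j$ of mean $\nu$, and set
$$\zeta_j=h(\nu-Z_j)\mathbf 1_S(j),\qquad\mu=\Pi\zeta,\qquad\rho_j=\tau^2+\sqrt{\tau^4+\mu_j^2}.$$
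By (12), $\mathbb E\mu_j^2\le\tau^4/\Lambda^2$ and $h|\Pi_{jl}|\le1/\Lambda$. So $\mathbb E\rho_j^2=O(\tau^4)$, and $|\mu|_\infty\le1/4$ w.o.p.

Obtain $m$ by flipping each $m^0_j$ independently with probability
$$f_j=(\rho_j-\mu_jm_j^0)/2\in[\tau^2/2,\rho_j].$$
On the negligible event $|\mu|_\infty>1/4$, use $f_j=1/2$ instead.

Each coordinate has conditional variance at least $\tau^2$, so $m$ is smooth. The conditional mean of its sum is $\langle\mathbf 1-\rho,m^0\rangle+\langle\mathbf 1,\mu\rangle$. The first term is $\tilde O(\sqrt n)$ w.o.p., and the second is centered with variance at most $\tau^2n$. Lemma 2, with $p_0=O(\tau^2)$, gives
$$\sum_iJ_i\lesssim\tau n,\qquad J_i:=\int\mathbb E\sin(\omega\langle u_i,m\rangle)\,\kappa_i(d\omega).\tag{13}$$

**Step 3: reduction to $\zeta$.** Fix $i$ and write $u=u_i$. Put $y_j=\sin^2(\omega u_j)$ and $v_j=\frac12\sin(2\omega u_j)$. Given $m^0$ and $\zeta$, the characteristic function of $\langle u,m\rangle$ is
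$$e^{\mathrm i\omega\langle u,m^0\rangle}\prod_j(1+t_j),\qquad t_j=f_j\big(e^{-2\mathrm i\omega u_jm^0_j}-1\big).$$
Since $|1+t_j|^2\le1-\tau^2y_j$, frequencies above $(\log n)/\tau$ contribute negligibly. Discard them.

Because $\operatorname{Re}t_j\le0$, the product differs from $\exp\sum_jt_j$ by at most $\sum_j|t_j|^2$. This has expectation $O(\omega^2\tau^4)$. Moreover,
$$\sum_jt_j=-\langle y,\rho\rangle+\mathrm i\langle v,\mu\rangle+\sum_jm_j^0(\mu_jy_j-\mathrm i\rho_jv_j).$$
By Lemma 4(a), the last sum has $L^2$ norm $O(\omega\tau^2)$. The exponential is $1$-Lipschitz on the left half-plane, and $m^0$ is independent of $\zeta$. Therefore
$$\mathbb Ee^{\mathrm i\omega\langle u,m\rangle}=\chi_i(\omega)\,\mathbb Ee^{-\langle y,\rho\rangle+\mathrm i\langle v,\mu\rangle}+O(\omega\tau^2).$$

By (12), $\langle v,\mu-\zeta\rangle$ has $L^2$ norm at most $\tau\sqrt{V(v)}$. If $k_i\le\sqrt n$, then $v=\omega'u$ with $|\omega'|\le\omega$. Otherwise $|v-\omega u|\le\omega^3/k_i\lesssim\omega\tau$. In both cases the $L^2$ norm is $\lesssim\omega\tau(\sqrt{V(u)}+\tau)$.

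By Lemma 5(i), $\chi_i$ is negligible unless $\omega\sqrt{V(u)}\lesssim1$. Integrating the errors against $d\omega/\omega$ gives
$$J_i=\int_{\omega\le(\log n)/\tau}\chi_i(\omega)\,e^{-2\tau^2|y|_1}B(\omega)\,\kappa_i(d\omega)+\tilde O(\tau),\tag{14}$$
where
$$B(\omega)=\mathbb E\big[e^{-X}\sin\langle v,\zeta\rangle\big],\qquad X=\sum_{j\in S}y_j\Big(\sqrt{\tau^4+\mu_j^2}-\tau^2\Big)\ge0.$$
Note that $\mathbb EX\le\omega^2\tau^2/\Lambda^2=o(1)$. An error $\tilde O(\omega\tau^2)$ in $B$ contributes only $\tilde O(\tau)$ to (14).

**Step 4: every row has $J_i\ge-\tilde O(\tau)$.** If $k_i\le\tau^{-4}$, then $|B|\le2\nu h|v|_1\le4\omega\tau^2$, and we are done.

Assume $k_i>\tau^{-4}$. Then $\omega/\sqrt{k_i}\lesssim\tau$, so Lemma 5(ii) applies. It suffices to show $B\ge-\tilde O(\omega\tau^2)$. We have $v_j=(1+o(1))\omega u_j$ and $y_j=(1+o(1))v_j^2$.

Let $\gamma=h|v|_\infty$, which is the common value of $hv_j$ on $P_i$. Let $\nu_i=\nu|P_i\cap S|$. Then
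$$\sigma^2:=\operatorname{Var}\langle v,\zeta\rangle=\nu_i\gamma^2+\sigma_-^2\lesssim1/\Lambda,\qquad\sigma_-^2\le\omega^2\tau^2p_i,$$
where $\sigma_-^2$ comes from the coordinates outside $P_i$.

*Case $\gamma>\Lambda^{1/4}$.* Here $k_i\lesssim\tau^{-6}$, so $p_i\lesssim\tau^2$ by (2), and $\sigma_-\lesssim\omega\tau^2$. Up to this $L^2$ error, $\langle v,\zeta\rangle$ equals $\gamma(\nu_i-Z)$, where $Z$ is Poisson with mean $\nu_i$. Both $\nu_i$ and $\gamma\nu_i$ are $o(1)$. Separating the event $Z=0$ gives
$$\mathbb E\big[e^{-X}\sin(\gamma(\nu_i-Z))\big]\ge(1-o(1))\gamma\nu_i-\nu_i\ge0.$$

*Case $\gamma\le\Lambda^{1/4}$.* The function $\varphi(t)=\sqrt{\tau^4+t^2}$ has $|\varphi'|\le1$ and $|\varphi''|\le\tau^{-2}$. Put $y'_j=y_j\varphi'(\mu_j)$. Increasing $Z_l$ by one changes $X$ by at most
$$h|(\Pi y')_l|+a_l,\qquad a_l=h^2\tau^{-2}\sum_jy_j\Pi_{jl}^2.$$
By (12), $a_l\le h^2|y|_\infty/\Lambda$ and $\sum_la_l\le h^2|y_S|_1/\Lambda$. The Poincaré inequality and $h\ge\Lambda$ give
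$$\operatorname{Var}X\le2\nu h^2|y|_\infty|y_S|_1(1+h^2/\Lambda^2)=O(\gamma^2\sigma^2/\Lambda^2).$$
By Cauchy–Schwarz, $B=e^{-\mathbb EX}\,\mathbb E\sin\langle v,\zeta\rangle+O(\gamma\sigma^2/\Lambda)$.

Next, $\mathbb Ee^{\mathrm i\langle v,\zeta\rangle}=\exp\big(\nu\sum_{j\in S}(e^{-\mathrm ihv_j}-1+\mathrm ihv_j)\big)$. The exponent has modulus at most $\sigma^2/2=o(1)$, so
$$\mathbb E\sin\langle v,\zeta\rangle=(1+o(1))\,\nu\sum_{j\in S}(hv_j-\sin hv_j).$$
The coordinates in $P_i$ contribute $\nu_i(\gamma-\sin\gamma)=\Omega(\nu_i\gamma^3/(1+\gamma^2))$. This dominates the error $O(\nu_i\gamma^3/\Lambda)$. The remaining terms and errors are $O(\gamma\sigma_-^2)$, and $\gamma\sigma_-^2\lesssim h\omega/\sqrt n\le\omega\tau^2$ by (2). Therefore
$$B\ge\tfrac12\nu_i(\gamma-\sin\gamma)-\tilde O(\omega\tau^2).\tag{15}$$

**Step 5: good rows gain.** A good row has $k_i\ge k>\tau^{-4}$. Take $\omega\in[\omega_0,2\omega_0]$, where $\omega_0=1/(\tau\log^Cn)$ for a large constant $C$. Lemma 5(iii) gives $\chi_i(\omega)\ge1/2$, and $e^{-2\tau^2|y|_1}\ge1/2$.

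Up to logarithmic factors, $\gamma$ equals $\tau^{-3}k^{-1/2}=\tau\Lambda^4\le\Lambda^{-6}$. So (15) applies, and
$$\nu_i(\gamma-\sin\gamma)\gtrsim\frac{\tau^6k}\Lambda\cdot\tau^{-9}k^{-3/2}=\tau\Lambda^3.$$
By Step 4, the other frequencies cost at most $\tilde O(\tau)$. Thus every good row has $J_i\gtrsim\tau\Lambda^3$.

There are at least $N/3$ good rows, and all other rows together contribute at least $-\tilde O(\tau n)$. Hence $\sum_iJ_i\gtrsim\tau n\Lambda$, contradicting (13). ∎
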